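# Generalized Swap Distances between Rankings: An Optimal ℓ₁ Lower Bound for Arbitrary Position Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kumar and Vassilvitskii generalized Kendall's tau and Spearman's footrule to include element weights, position weights, and element similarities. With position weights, their measures can violate the triangle inequality. The natural repair is to take shortest paths, either through arbitrary rankings or through adjacent swaps. We ask whether the repaired Kendall's tau is still equivalent to some footrule.

In the worst case it is as far from one as a metric can be. For every large $n$, we give polynomially bounded weights and similarities on $n$ elements for which both repaired metrics differ from every $\ell_1$ distance by a factor of $\Omega(n\log n)$. This matches Bourgain's upper bound for arbitrary metrics on $n!$ points. When the weights are given in binary, both metrics are also PSPACE-hard to approximate, even within exponential factors. Both results use all three kinds of weights, and the position weights are not monotone.

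**Keywords.** Permutation distances, Kendall tau, Spearman footrule, metric embeddings, lower bounds

## 1. INTRODUCTION

Kendall's tau is the length of a shortest sequence of adjacent swaps between two rankings. Spearman's footrule is an $\ell_1$ distance between two vectors, each computed from one ranking alone. Diaconis and Graham [8] proved that the two agree within a factor of two, so a problem about paths can be traded for a problem about vectors.

Kumar and Vassilvitskii [14] set out to keep this equivalence in a much richer setting. Three of their criteria concern us.

(1) *Richness.* The cost of a swap should reflect the importance of the two elements, their similarity, and the position of the swap.

(2) *Basic properties.* The distance should, ideally, obey the triangle inequality.

(3) *Correlation with other metrics.* There should be an equivalent footrule, which they describe as an $\ell_1$ distance on a suitable space.

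Their generalized Kendall's tau $K^*$ meets the first criterion. A three-element example in Section 3 shows that it can miss the second by an unbounded factor. There are two canonical ways to restore the triangle inequality. One takes the largest metric that never exceeds $K^*$. The other keeps the cost that $K^*$ assigns to each adjacent swap and takes the cheapest sequence of swaps.

For restricted weights, the third criterion survives the repair. Without position weights, both metrics equal $K^*$, which is then an $\ell_1$ distance. With position weights alone, the second metric is within a constant factor of a weighted footrule [6, 9]. One might therefore hope that a suitable formula handles the general case.

### 1.1 Our contributions

We show that no formula does, and we determine the loss up to a constant factor. For suitable weights, both metrics differ from every $\ell_1$ distance, in any dimension, by a factor of $\Omega(n\log n)$ (Theorem 10). The same bound holds against squared Euclidean distances, and hence against analogues of Spearman's rho. No metric on the $n!$ rankings can be worse. The element and position weights take five values each, the similarities form an ultrametric, and all of these numbers are polynomially bounded.

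The proof shows that the two metrics can reproduce the configuration graph of any linear-space machine, using linearly many elements (Theorem 9). It also follows that they are PSPACE-hard to approximate when the weights are given in binary (Theorem 11).

Our position weights are not monotone. The definitions in [14] permit this, although the motivating examples there decrease with rank. For non-increasing position weights we have only a logarithmic lower bound, for the second metric (Section 5).

## 2. RELATED WORK

The closest work after [14] is by Farnoud, Milenkovic, and Touri [9]. They derive the cheapest-swap-sequence metric for position weights from axioms, and approximate it by a generalized footrule. They treat similarities through a separate distance based on non-adjacent transpositions. Chen, Li, and Feng [6] prove a factor-two Diaconis–Graham inequality for non-increasing position weights. Jiao and Vert [12] construct positive definite weighted Kendall kernels. Our lower bound applies to the distance induced by any positive definite kernel.

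We know of no earlier lower bound for the combined metrics studied here. For comparison, the Ulam metric on permutations has $\ell_1$ distortion between $\Omega(\log n/\log\log n)$ and $O(\log n)$ [2, 5]. Linial, London, and Rabinovich [16] showed that expanders attain Bourgain's bound [3], and Khot and Naor [13] showed the same for certain quotients of the hypercube. Our last step is the argument of [16], applied to expanders of Caprace and Kassabov [4].

Encoding computation by reversible local moves is a standard idea in reconfiguration; see Hearn and Demaine [11] and Gopalan et al. [10]. Our treatment of backward computation follows Lewis and Papadimitriou [15]. Related puzzles in which swaps depend on the tokens include friends-and-strangers graphs [7] and weighted token swapping [1]. The new part here is a simulation that uses only the product-form costs of [14], has linear size, and preserves distances up to a constant factor.

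## 3. BASIC DEFINITIONS

A ranking $\sigma$ gives each of $n$ elements $x$ a distinct position $\sigma(x)\in[n]$. We draw positions from left to right. *Gap* $k$ separates positions $k$ and $k+1$.

### 3.1 The generalized measure

We are given element weights $w_x>0$, position weights $\delta_k>0$ on the gaps, and a metric $D$ on the elements. Write $c(x,y)=w_xw_yD_{xy}$.

For rankings $\sigma,\tau$, let $\bar p_x$ be the average of $\delta_k$ over the gaps between $\sigma(x)$ and $\tau(x)$, with $\bar p_x=1$ if $\sigma(x)=\tau(x)$. The generalized Kendall's tau of [14] is

$$K^*(\sigma,\tau)=\sum_{\{x,y\}\text{ inverted}}c(x,y)\,\bar p_x\,\bar p_y, \tag{1}$$

where a pair is *inverted* if $\sigma$ and $\tau$ order it differently. In particular, swapping adjacent elements $x,y$ across gap $k$ costs $c(x,y)\delta_k^2$.

**Example.** Let $w_a=w_b=W$ and $w_c=1$, let $D$ be the unit metric, and let $\delta=(1,1/W)$. Then $K^*([abc],[bac])=W^2$, but the five swaps

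$$[abc]\to[acb]\to[cab]\to[cba]\to[bca]\to[bac]$$

cost $2W+1+2/W$ in total. As $W$ grows, no metric stays within a constant factor of $K^*$. The same holds for the footrule $F^*$ of [14], which equals $2K^*$ on adjacent swaps. The argument for the triangle inequality in [14, Section 4.2] does not apply, because its reduction produces element weights that depend on the pair of rankings.

### 3.2 Two metrics

Let $K^{\rm cl}(\sigma,\tau)$ be the minimum of $\sum_jK^*(\sigma_{j-1},\sigma_j)$ over all sequences of rankings from $\sigma$ to $\tau$. Let $K^{\rm sw}$ be the same minimum over sequences of adjacent swaps. Both are metrics, and $K^{\rm cl}\le K^{\rm sw}$. Moreover, $K^{\rm cl}$ is the largest metric below $K^*$, so it equals $K^*$ whenever $K^*$ is a metric.

### 3.3 Footrules and distortion

An *$\ell_1$ distance* has the form $G(\sigma,\tau)=\|f(\sigma)-f(\tau)\|_1$, where $f$ is any map from rankings to vectors. A *squared Euclidean distance* has the form $\|f(\sigma)-f(\tau)\|_2^2$. On a finite set, every $\ell_1$ distance is a nonnegative combination of cut distances and is therefore squared Euclidean.

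Distances $\Delta$ and $G$ are *within a factor $A$* if $G\le\lambda\Delta\le AG$ for some $\lambda>0$. We use two known results.

**Theorem 1 (Bourgain [3]; see also [16]).** *Every metric on $m$ points is within a factor $O(\log m)$ of an $\ell_1$ distance.*

**Theorem 2 (Caprace–Kassabov [4, Theorem 1.5]).** *Let $p$ be an odd prime and $N=p^3-1$. The three permutations of $\mathbf F_p^3\setminus\{0\}$ that send $(x,y,z)$ to*

$$(y,z,x),\qquad(x+y,y,z),\qquad(x+y^2,y,z)$$

*generate $\mathrm{Alt}(N)$, and the resulting Cayley graphs form an expander family of degree 6.*

We call these generators $g_1,g_2,g_3$ and write $d_N$ for the distance in the Cayley graph. In spectral form, expansion gives an absolute constant $\varepsilon>0$ such that every vector-valued $f$ satisfies

$$\varepsilon\,\mathbf E_{\pi,\pi'}\|f(\pi)-f(\pi')\|_2^2\le\mathbf E_{\pi\sim\pi'}\|f(\pi)-f(\pi')\|_2^2. \tag{2}$$

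The left side averages over independent uniform vertices, and the right side over edges.

## 4. PROPERTIES

We pass from expanders to machines, then to a system of bits, then to a game played in a row of rooms, and finally to rankings. Constants may depend on the machine, but never on $N$.

### 4.1 Machines

A *machine* has a finite set of states, a finite alphabet, and a finite set of rules. It acts on $N$ labeled *cells*, each carrying a letter. The cells are kept in three containers: two stacks $L,R$ and an unordered pocket $P$. A *configuration* specifies the state, the letters, and the contents of the containers, including the order of each stack.

A rule has the form

$$(q,X,a)\to(q',Y,b),\qquad X\ne Y.$$

In state $q$, it takes a cell with letter $a$ from container $X$, changes the letter to $b$, puts the cell in $Y$, and enters state $q'$. Stacks are accessed only at the top. Let $\operatorname{dist}$ denote distance in the undirected graph whose edges are rule applications.

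Consider a deterministic Turing machine confined to $N$ tape cells, with the two end cells flagged. Our machines can simulate it by keeping the cells left of the head on $L$ and the rest on $R$.

We can also give it an *exchange* instruction. The transfers $R\to P$, $R\to L$, $P\to R$, $L\to R$ exchange the scanned cell with its right neighbor. By rewriting the two letters on the way, we exchange only the labels.

In this simulation, the state determines which container is read and whether the pocket holds zero or one cell. Rules preserve this relation in both directions. So every configuration that we can reach has at most one successor. We will use the following consequence.

(†) If every vertex has at most one successor, then a simple path consists of forward edges followed by backward edges.

**Lemma 3.** *There is a machine with the following property. For each $N$ as in Theorem 2, there are a positive integer $T\le N^{O(1)}$ and configurations $h_\pi$, $\pi\in\mathrm{Alt}(N)$, such that $\operatorname{dist}(h_\pi,h_{\pi'})=T\,d_N(\pi,\pi')$.*

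*Proof.* Identify tape positions with $\mathbf F_p^3\setminus\{0\}$ lexicographically. To rearrange the labels by a generator $g$, use insertion sort: for $t=2,\dots,N$, move the label initially at position $t$ left by $|\{s<t:g(s)>g(t)\}|$ places. This takes polynomial time and $O(\log N)$ bits of workspace, which fit on the tape.

We define three programs with disjoint sets of states. Program $j$ first checks that the head is at the left end of a blank, properly flagged segment whose length has the form $p^3-1$. If not, it gets stuck. It then runs all three sorting routines inside that segment. In the two routines other than the $j$th, each exchange is replaced by four transfers with no net effect. Finally it erases its workspace and returns the head to the left end.

No rule enters an initial state or leaves a final state. Letters never depend on labels, so on a blank tape all three programs use the same number $T$ of rule applications. Also, any run from an initial state to a final state restores the letters and the head position.

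Now identify the three initial and three final states with one state $q_0$. A *hub* is a configuration with state $q_0$, a blank flagged tape, and all cells on $R$. Let $h_\pi$ be the hub whose labels are in order $\pi$. Each Cayley edge gives a path of length $T$ between hubs, which proves the upper bound.

For the lower bound, cut a shortest path between hubs at its visits to $q_0$. Each piece uses a single program. By (†), it is either a complete run, traversed in one of the two directions, or it joins two initial configurations whose runs merge.

Suppose that the piece begins at a hub. In the first case, its other end is a hub too, because complete runs restore the letters and the head. In the second case, both runs end at the same hub. Both therefore start at hubs, and these coincide because $g_j$ is invertible. This contradicts the simplicity of the path. By induction, every piece has length $T$ and follows a Cayley edge. □

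### 4.2 From machines to bits

Fix a machine. A rule changes the state and a cell at the same moment. We break this into single bit flips.

There is one *control bit* for each state. Each cell has its own copy of the following bits:

- a *value bit* $(X,a)$ for every container $X$ and letter $a$;
- *location bits* $\ell_L,\ell_R,\ell_P$;
- *public bits*, namely a busy bit $\beta$ and two bits $s_r,t_r$ for every rule $r$.

The *signal* of a set of bits is its subset of bits of the form $s_r$ or $t_r$. For a rule $r:(q,X,a)\to(q',Y,b)$, the *source* and *target* are $q$ and $q'$ when we speak of control bits. They are $(X,a)$ and $(Y,b)$ when we speak of value bits.

A set of control bits, or of value bits, is *consistent* with a signal in exactly the following cases. Each case has a *reading*.

| Signal | Allowed set | Reading |
|---|---|---|
| $\emptyset$ | any singleton | its element |
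| $\{s_r\}$ | empty, or the source of $r$ alone | source of $r$ |
| $\{s_r,t_r\}$ | empty | target of $r$ |
| $\{t_r\}$ | empty, or the target of $r$ alone | target of $r$ |

Each cell also has a *marker*, which lies in a left pile, lies in a right pile, or is loose. A *snapshot* consists of a set $z_0$ of control bits, a set $z_i$ of bits for each cell $i$, and the two ordered piles. We require four conditions.

**(B1)** The value bits of $z_i$ are consistent with its signal. If that signal is nonempty, then $\beta\in z_i$. If it has two bits, then $\ell_P\in z_i$. If $(X,a)\in z_i$, then $\ell_X\in z_i$.

**(B2)** No public bit belongs to two cells.

**(B3)** The set $z_0$ is consistent with the signal of $z_1\cup\dots\cup z_N$.

**(B4)** Marker $i$ is in the left pile if $\ell_L\in z_i$, in the right pile if $\ell_R\in z_i$, and loose if $\ell_P\in z_i$.

By (B1) and (B2), at most one cell has a nonempty signal. We call it *active*.

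A *step* between snapshots flips one bit, or moves one marker between being loose and being on top of a pile. A *commit* is a step that changes the signal between $\{s_r\}$ and $\{s_r,t_r\}$.

A configuration with state $q$ has a *resting snapshot*. In it, $z_0=\{q\}$, a cell with container $X$ and letter $a$ has $z_i=\{(X,a),\ell_X\}$, and the piles copy the stacks.

**Lemma 4.** *Every snapshot can be decoded into a configuration so that resting snapshots decode correctly and the following hold.*

*(a) A commit applies or undoes its rule on the active cell. No other step changes the decoded configuration.*

*(b) The resting snapshots of adjacent configurations are $O(1)$ steps apart.*

*Proof.* The readings give the state and each cell's container and letter. Order the cells of a stack as their markers are ordered in the corresponding pile. If the marker of one of these cells is missing from that pile, then the cell has no value bit, by (B1) and (B4). It is therefore the active cell, and we put it on top.

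By the table, a bit flip changes a reading only if it is a commit. At a commit, the active marker is loose. So the active cell is accessible in its container both before and after, and the change is exactly the rule or its reverse.

A cell whose marker moves has no location bit, so it is active. Moving its marker onto or off the top of a pile does not change the decoded order. This proves (a).

For (b), suppose that $r:(q,X,a)\to(q',Y,b)$ is applied to cell $i$. Make the following changes to $z_0$, $z_i$, and marker $i$, one at a time.

1. Set $\beta$ and $s_r$. Clear $q$, $(X,a)$, and $\ell_X$.
2. Make the marker loose. Set $\ell_P$ and $t_r$. Clear $s_r$ and $\ell_P$.
3. If $Y$ is a stack, put the marker on its pile. Set $\ell_Y$, $(Y,b)$, and $q'$.
4. Clear $t_r$ and $\beta$.

Conditions (B1)–(B4) hold throughout. □

### 4.3 From bits to rooms

We next enforce (B1)–(B4) in a row of $O(1)$ *rooms* separated by *walls*. Bits are represented by *runners*, which move along the row.

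**Runners and constraints.** For each bit $v$ of cell $i$, create runners $v_i$ and $\bar v_i$. These belong to cell $i$, as does its marker $m_i$, which is also a runner. In addition, create runners $q,\bar q$ for each control bit, and one runner $\bar v$ for each public bit. These belong to no cell.

A *constraint* is a set of runners together with a *test wall*. There are two kinds.

- An *exclusion* requires at least all but one of its runners to be left of the test wall.
- A *clause* requires at least one of its runners to be right of the test wall.

Thus each constraint has a *required side* and a *quota* of runners for that side.

The *ordinary exclusions* are $\{v_i,\bar v_i\}$, $\{q,\bar q\}$, and, for public $v$, $\{\bar v,v_1,\dots,v_N\}$.

For the *ordinary clauses*, write (B1) and (B3) in conjunctive normal form, without tautological clauses. Both are fixed Boolean functions of $O(1)$ variables. In the formula for (B1), replace $v$ by $v_i$ and $\neg v$ by $\bar v_i$. In the formula for (B3), replace $\neg q$ by $\bar q$, a public literal $v$ by $v_1\vee\dots\vee v_N$, and $\neg v$ by $\bar v$.

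**Layout.** A *station* consists of three consecutive rooms. One of its two internal walls is the test wall, and the other is the *deposit wall*. The outer room behind the deposit wall is the *vault*. For an exclusion the vault is the right room, and for a clause it is the left room.

A constraint that occurs once per cell shares a *local* station with all its copies. Every other constraint has a *global* station of its own. Place the stations in the following order, with one buffer room between consecutive stations:

1. the exclusions $\{(\ell_L)_i,m_i\}$;
2. all ordinary exclusions;
3. the clauses $\{(\bar\ell_P)_i,m_i\}$;
4. the exclusions $\{(\ell_P)_i,m_i\}$;
5. all ordinary clauses;
6. the clauses $\{(\bar\ell_R)_i,m_i\}$.

The first and last walls are the test walls of items 1 and 6. We call the first and last rooms *end rooms*, and the others *inner rooms*. The three rooms between the test walls of items 3 and 4 form the *center*.

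The *track* of a runner extends from the first room of its first station to the last room of its last station. The runner has one *partner* for each wall inside its track. This partner is a *key* if the wall tests one of the runner's constraints, and a *tile* otherwise. A runner and its partners form a *family*. The families have $O(N)$ members in total.

**The game.** An assignment of runners and partners to rooms is *valid* if the following hold.

- Every runner is on its track.
- For each constraint with quota $k$, exactly $k$ of its keys are in the vault, and their runners are on the required side.
- Every other partner is in the room next to its own wall, on the side opposite to its runner.

So a valid assignment satisfies every constraint. If the vault keys were returned to the middle rooms of their stations, each family would have exactly one member in each room of its track. Hence the room sizes are the same in all valid assignments. Note also that the end rooms contain no tiles.

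A *move* exchanges two objects in adjacent rooms. They must be either a runner and one of its own partners, or two keys of one constraint on opposite sides of its deposit wall.

**Example.** For an exclusion $\{u,v\}$ with keys $k_u,k_v$, ignore the tiles and consider the station $[\,u\ v\mid k_v\mid k_u\,]$. Runner $v$ can cross the test wall by exchanging with $k_v$. Runner $u$ can cross only if the two keys are exchanged first. Once either runner has crossed, the other's key cannot leave the vault.

**Lemma 5.** *Moves preserve validity.*

*Proof.* A key in a vault is at least two rooms from its runner. So a partner in a room adjacent to its runner is the partner for the wall between them, and it is not a vault key. Exchanging the two preserves all three conditions.

In an exchange of keys, the key entering the vault comes from the middle room. Its runner is therefore on the required side. □

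A *board* is a valid assignment together with an order on the markers in each end room. These orders are the two piles, and all other markers are loose. In a move between boards, a marker may enter or leave a pile only at its top.

Call a runner other than a marker *true* if it is right of the test wall of its last exclusion. A board defines sets $z_0,\dots,z_N$ through its true runners $q$ and $v_i$.

**Lemma 6.** *(a) Every board defines a snapshot, and a move changes this snapshot by at most one step. If $\ell_P\in z_i$, then marker $i$ is in the center.*

*(b) Every snapshot has a standard board that defines it, such that each step is realized by $O(1)$ moves between standard boards.*

*Proof.* Markers aside, each runner's exclusions precede its clauses. Hence every ordinary exclusion has at most one true runner, and every ordinary clause has at least one. The exclusions give (B2), and they show that a true barred runner certifies that its bit is unset. The clauses then give (B1) and (B3).

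If $\ell_L\in z_i$, item 1 puts marker $i$ in the left end room. If $\ell_R\in z_i$, then $(\bar\ell_R)_i$ is not true, and item 6 puts the marker in the right end room. If $\ell_P\in z_i$, items 3 and 4 put it in the center. This gives (B4). A move changes the room of at most one runner, so (a) follows.

For (b), put each runner other than a marker at the right end of its track if its literal holds, and at the left end otherwise. Put the loose markers in the central buffer room. All constraints are satisfied. Fill each vault with the first eligible keys in a fixed order.

To set a bit, first move its one or two barred runners to the left ends of their tracks. Then move its own runner to the right end. We check that the constraints hold throughout.

- The ordinary exclusions hold because of this order.
- An ordinary clause that involves the bit is satisfied for both of its values. It therefore contains a true runner that does not move.
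- If the bit is a location bit, the marker already satisfies the corresponding constraints among items 1, 3, 4, and 6.

Clearing a bit is the reverse process. When a marker moves, its cell has no location bit, so its constraints hold wherever it is.

It remains to make the necessary partners available. Suppose that a runner must cross a test wall while its key is in the vault, and let $k$ be the quota. The constraint will still hold after the crossing, so $k$ other runners are on the required side. Only $k-1$ of their keys are in the vault. One exchange of keys therefore frees the key we need.

At the end, one exchange per affected constraint restores the standard vault, since a quota is either one or all but one. Every track has $O(1)$ walls, so we have used $O(1)$ moves. □

### 4.4 From rooms to rankings

The elements to be ranked are the runners, the partners, and one *post* for each inner room. To obtain exactly $n$ elements, we add *spares* to one inner room. Posts and spares belong to no family or cell, and they keep their rooms on every board.

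Since room sizes are fixed, each room is a fixed block of positions and each wall is a fixed gap. A ranking thus assigns elements to rooms. It also orders the piles, with the top of a pile nearest to the wall.

Let $M\ge n$ be a parameter. The weights are as follows.

| Element | $w$ |
|---|---|
| key | $1$ |
| runner other than a marker | $M^2$ |
| marker | $M^4$ |
| tile or spare | $M^7$ |
| post | $M^{12}$ |

| Gap | $\delta$ |
|---|---|
| deposit wall of a global station | $1$ |
| deposit wall of a local station | $M^{1/2}$ |
| any other wall | $M$ |
| inside an end room | $M^{-7/2}$ |
| inside an inner room | $M^{-8}$ |

For $x\ne y$, let

$$D_{xy}=\begin{cases}M^{-13}&\text{same family, and neither is a key,}\\ M^{-6}&\text{same family, and at least one is a key,}\\ M^{-1}&\text{different families of the same cell,}\\ 1&\text{otherwise.}\end{cases}$$

These cases come from nested partitions, so $D$ is an ultrametric. Multiplying out gives the pair costs.

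| Pair | $c$ |
|---|---|
| a runner and its own partner | at most $M^{-2}$ |
| two keys of one family | $M^{-6}$ |
| two keys of different families of one cell | $M^{-1}$ |
| any other two keys | $1$ |
| any other pair | at least $M$ |

In a valid assignment, the buffer rooms ensure that keys in adjacent rooms belong to the same station. A family has at most one key at each station. The tables therefore give the following fact.

(‡) In a valid assignment, let $x,y$ lie in the two rooms separated by a wall of weight $\delta$. If exchanging them is a move, then $c(x,y)\delta^2\le1$. Otherwise $c(x,y)\delta^2\ge M$.

Give each board a *canonical ranking*, using a fixed order on the elements to break ties. An inner room lists the tiles of its left wall, then its post, then everything else. An end room has its markers at the outer end, in pile order, and everything else nearer to the wall.

**Lemma 7.** *If two boards differ by a move, then their canonical rankings satisfy $K^{\rm sw}\le7$.*

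*Proof.* Bring the two elements to the wall, swap them, and bring each to its new place. The swap across the wall costs at most 1 by (‡).

A tile crosses only its own wall, so it never passes a post. A marker passing a post costs $M^{16}M^{-16}=1$, and this happens at most twice. Every other swap in an inner room costs at most $M^{14}M^{-16}$. In an end room no two markers are swapped, so every swap costs at most $M^6M^{-7}$. The total is at most $3+4n/M\le7$. □

For the converse we must allow arbitrary jumps between rankings, since $K^{\rm cl}$ does.

**Lemma 8.** *Suppose that $\sigma$ defines a board and $K^*(\sigma,\tau)<M/n^2$. Then no element crosses two walls, and no element that crosses a wall is inverted with a post. The crossings can be grouped into moves between boards. In particular, $\tau$ defines a board.*

*Proof.* Every element has $\bar p\ge M^{-8}$. An element crossing a wall of weight $\delta$ has $\bar p\ge\delta/n\ge1/n$.

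At each wall, equally many elements cross in the two directions. If $x$ and $y$ cross in opposite directions, they are inverted and contribute at least $c(x,y)\delta^2/n^2$ to (1). Hence

$$c(x,y)\delta^2<M. \tag{3}$$

It follows that no post or spare crosses a wall.

An inversion between a crossing element and a post would contribute at least $M^{12}M^{-8}/n$, which is too much. An element crossing two walls would be inverted with the post between them. This proves the first two claims.

Now pair the elements crossing each wall in opposite directions, and exchange the pairs one at a time. The pairs are disjoint, and each occupies adjacent rooms. By (3), (‡), and Lemma 5, every exchange is a move and validity is preserved.

It remains to check the piles. A marker that is in an end room under $\sigma$ or under $\tau$ has $\bar p\ge M^{-7/2}$. Two such markers cannot be inverted, as they would contribute at least $M^8M^{-7}=M$. So the markers that stay in a pile keep their order.

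The wall of an end room has weight $M$. By (3), all elements crossing it belong to one family, so at most one of them is a marker. That marker is not inverted with any marker that stays. It therefore enters or leaves at the top. □

**Theorem 9 (Simulation).** *For every machine there is a constant $C$ such that the following holds whenever $M\ge n\ge CN$. With the weights above, each configuration $\gamma$ on $N$ cells has a ranking $\sigma_\gamma$ such that, for all $\gamma,\gamma'$,*

$$\min\{\operatorname{dist}(\gamma,\gamma'),\,M/n^2\}\le K^{\rm cl}(\sigma_\gamma,\sigma_{\gamma'})\le K^{\rm sw}(\sigma_\gamma,\sigma_{\gamma'})\le C\operatorname{dist}(\gamma,\gamma').$$

*Proof.* Take the resting snapshot of $\gamma$, its standard board, and the canonical ranking of that board. This is $\sigma_\gamma$. The upper bound follows from Lemmas 4(b), 6(b), and 7.

For the lower bound, consider a sequence of jumps from $\sigma_\gamma$ to $\sigma_{\gamma'}$ with total cost below $M/n^2$. Lemmas 8 and 6(a) turn it into a sequence of boards and snapshots.

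Cut this sequence at the snapshots whose signal is empty. Within one piece there is at most one active cell and one rule. By Lemma 4(a), the configurations at the two ends of a piece are equal or adjacent. Hence they differ for at least $\operatorname{dist}(\gamma,\gamma')$ pieces.

In such a piece the active cell changes container. At both ends it has a value bit, and thus the matching location bit. By Lemma 6(a), its marker travels between two of the following regions: the left end room, the center, and the right end room. It must therefore *traverse* an inner room, entering by one wall and next leaving by the other. Different pieces give different traversals.

By Lemma 8, the entry and the exit of a traversal occur in different jumps, and neither jump inverts the marker with the room's post. So some jump strictly between them does. This inversion contributes at least $M^{16}M^{-8}M^{-8}=1$ to (1). Different traversals give different terms, so the total cost is at least $\operatorname{dist}(\gamma,\gamma')$. □

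### 4.5 Inequivalence

We can now prove the main result.

**Theorem 10.** *For every sufficiently large $n$, there are element weights $w$, non-monotone position weights $\delta$, and an ultrametric $D$ on $n$ elements with the following properties.*

*(a) Each of $w,\delta,D$ takes at most five nonzero values, all between $n^{-O(1)}$ and $n^{O(1)}$.*

*(b) Let $\Delta$ be any distance with $K^{\rm cl}\le\Delta\le K^{\rm sw}$. If $\Delta$ is within a factor $A$ of an $\ell_1$ distance or a squared Euclidean distance, then $A=\Omega(n\log n)$.*

*Conversely, for all positive weights, each of $K^{\rm cl}$ and $K^{\rm sw}$ is within a factor $O(n\log n)$ of an $\ell_1$ distance.*

*Proof.* Use the machine of Lemma 3. By Bertrand's postulate, there is an odd prime $p$ for which $N=p^3-1$ satisfies $CN\le n$ and $N=\Omega(n)$. Put

$$\rho=\lfloor\log_7(N!/4)\rfloor=\Omega(n\log n),\qquad M=n^2T\rho.$$

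Then $M$ is polynomial in $n$, which gives (a).

Represent $\pi\in\mathrm{Alt}(N)$ by the ranking $\sigma_{h_\pi}$. By Lemma 3 and Theorem 9, every Cayley edge has $\Delta\le CT$. A ball of radius $\rho$ in the Cayley graph contains at most $7^\rho\le N!/4$ of the $N!/2$ vertices. So at least half of all pairs have $d_N>\rho$, and these pairs have $\Delta\ge T\rho$.

Let $G$ be squared Euclidean, and scale it so that $G\le\Delta\le AG$. By (2),

$$\frac{T\rho}{2}\le\mathbf E_{\pi,\pi'}\Delta\le A\,\mathbf E_{\pi,\pi'}G\le\frac A\varepsilon\,\mathbf E_{\pi\sim\pi'}G\le\frac{ACT}{\varepsilon}.$$

Thus $A\ge\varepsilon\rho/(2C)$, which proves (b). The converse is Theorem 1 with $m=n!$. □

## 5. DISCUSSION

The order $n\log n$ depends on two features of the construction. There are only constantly many rooms, so each cell needs only constantly many elements. The markers also keep their identities, so their order stores $\Theta(n\log n)$ bits even though the machine never reads it.

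For non-increasing position weights, an easy argument rules out a constant factor for $K^{\rm sw}$. Take $w\equiv1$, let $D$ be the metric of a bounded-degree expander on the elements, and let $\delta_1=1$ and $\delta_k=n^{-2}$ for $k>1$. For each element $x$, fix a ranking $\sigma_x$ that puts $x$ first.

Changing the first element from $x$ to $y$ costs at least $D_{xy}$, by the triangle inequality. One swap at the first gap and at most $n^2$ other swaps suffice. Hence

$$D_{xy}\le K^{\rm sw}(\sigma_x,\sigma_y)\le D_{xy}+1,$$

and the expander argument gives a factor of $\Omega(\log n)$. That bound is inherited from $D$. In Theorem 10, by contrast, $D$ is an ultrametric and hence an $\ell_1$ distance. The loss there comes from the interaction of the weights.

### 5.1 Computation and rank aggregation

One might give up on $\ell_1$ and ask for any efficiently computable equivalent. Unless $\mathrm P=\mathrm{PSPACE}$, there is none.

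**Theorem 11.** *Fix an integer $k\ge1$. Given two rankings and arbitrary positive rational $w,\delta$ and a rational metric $D$, all in binary, it is PSPACE-hard to approximate $K^{\rm cl}$ or $K^{\rm sw}$ within a factor $2^{n^k}$.*

*Proof.* By the standard padding argument, some deterministic Turing machine decides a PSPACE-complete language without leaving its input cells. We may assume that it always halts, and that before accepting it erases the tape and returns to the left end. Simulate it as in Section 4.1, with no exchange instructions.

Let $\gamma$ be the initial configuration for an input of length $N$, and let $\gamma'$ be the accepting configuration with the same order of labels. Since $\gamma'$ has no successor, (†) shows that every simple path from $\gamma$ to $\gamma'$ is a forward run. Thus $\operatorname{dist}(\gamma,\gamma')\le2^{O(N)}$ if the input is accepted, and the distance is infinite otherwise.

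Apply Theorem 9 with $n=\lceil CN\rceil$ and $M=4^{n^{k+1}}$. The weights are rational, and the instance can be written down in polynomial time. Both metrics are at most $2^{O(n)}$ in the first case and at least $M/n^2$ in the second. □

Under a metric, the optimal cost of aggregating two rankings equals their distance. So Theorem 11 also applies to the optimal *value* of rank aggregation under either metric, already with two voters.

## 6. CONCLUSIONS

With arbitrary position weights, element weights, and similarities, the two shortest-path versions of the generalized Kendall's tau have worst-case $\ell_1$ distortion $\Theta(n\log n)$. A Diaconis–Graham inequality for these metrics must therefore restrict the weights.

Two restrictions are natural. One is to require non-increasing position weights, where the worst case for $K^{\rm sw}$ lies between $\Omega(\log n)$ and $O(n\log n)$. The other is to combine position weights with only one of element weights and similarities. Our construction covers neither, and we leave the optimal factors in these cases open.
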